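# Second-Order Planning: The Optimal Cost of Non-Linear Aggregation in Multi-Objective and Multi-Group RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-objective RLHF scores a response on several objectives and combines the scores by a welfare function such as a $p$-mean. Efficient methods either use a linear combination or apply the welfare function to the *expected* scores, which allows every individual response to be unbalanced. When each response is aggregated separately, known guarantees require time exponential in the number of objectives. We determine the complexity of this problem in finite-state environments for every separable concave welfare function. Let $n$ be the input size, and let $\omega(K)$ be the largest loss of utility from a fair bet whose variance is at most that of an average of $K$ coin flips. For token-level generation, time $n^K$ suffices for error $O(\omega(K))$. Under Gap-ETH this is optimal up to a constant. In stochastic multi-turn environments we attain the same error up to a polylogarithmic factor in $K$, using a new planner that stores a random sample of its past together with forecasts of its future. In particular, for positive rewards and every finite $p<1$, including Nash welfare, the optimal time for error $\varepsilon$ is $n^{\widetilde\Theta(1/\varepsilon)}$. The exponent does not depend on the horizon, the KL coefficient, or the number of objectives or groups.

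## 1 Introduction

Reinforcement Learning from Human Feedback (RLHF) fine-tunes a language model against rewards learned from comparisons. These comparisons reflect several objectives, such as helpfulness and safety, and they come from several groups of users. Social choice theory recommends aggregating the rewards non-linearly, because a weighted sum lets one objective be sacrificed for another [Cousins, 2021]. This paper asks what the non-linearity costs in computation.

**Multi-Objective Problem** Xiong and Singh [2025] formulate multi-objective RLHF (MORLHF) with the aggregated reward
$$r(x,y)=\Big(\sum_{i=1}^m\alpha_i\,r_i(x,y)^p\Big)^{1/p},\qquad p\le1,$$
and ask whether it can be optimized efficiently. Their projection method solves a related problem, in which the aggregation is applied to the expected reward vector. They list the token-level setting as future work.

The two problems can have different solutions. Suppose three responses have rewards $(9,1)$, $(1,9)$ and $(4,4)$, and we aggregate by the geometric mean. Mixing the first two gives the best expected vector, $(5,5)$, but each response delivered is worth only $3$. The third response is worth $4$, and no linear aggregation selects it.

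The original problem is NP-hard [Fan et al., 2023], and the known approximation scheme is exponential in $m$ [Peng et al., 2025]. This leads to our first question.

***Question 1: For a given non-linear aggregation, what accuracy can be reached in polynomial time when there are many objectives?***

We show that the answer is a one-dimensional quantity, the second-order modulus of smoothness of the utility function.

**Multi-Turn and Multi-Group Problem** In a conversation, user replies and tool outputs are random, so the policy must react to the rewards collected so far. That vector has exponentially many possible values. A natural remedy is to remember only $K$ randomly sampled steps. However, a planner can then steer toward outcomes that its sample happens to overvalue. This produces an error of order $K^{-1/2}$ even for smooth aggregations, where one would hope for $1/K$.

***Question 2: Can the optimal accuracy also be reached in stochastic environments, and for many groups at once?***

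It can, up to logarithmic factors. Our contributions are as follows.

- We give a second-order planner for arbitrary finite stochastic environments with KL regularization. Its error is $\widetilde O(1/K)$ in time $n^{\widetilde O(K)}$ for smooth aggregations, concave or not (Theorem 5.2). It covers multi-group welfare, and it has error $\widetilde O(\omega(K))$ for every separable concave welfare function (Theorem 5.3).
- For token-level generation we remove the logarithms with a simpler algorithm (Theorem 4.1).
- Under Gap-ETH we prove a matching lower bound for *each* non-linear separable concave welfare function (Theorem 6.2).

## 2 Related Works

**MORLHF** Most methods optimize a weighted sum of rewards, by training [Wu et al., 2023] or by combining single-objective policies during decoding [Shi et al., 2024]. Zhong et al. [2024] study the sample complexity of non-linear social welfare. Xiong and Singh [2025] reduce non-linear aggregation of expected rewards to a sequence of linear problems. We take the learned rewards as given and study policy optimization.

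**Non-Linear Utilities of a Trajectory** Without the KL term, our objective is the expected scalarized return [Roijers et al., 2013]. It is closely related to single-trial convex RL. Hardness results appear in Fan et al. [2023], Mutti et al. [2023] and Santos et al. [2026], and Kim et al. [2026] give an offline optimization method. The closest algorithmic result is that of Peng et al. [2025], who run dynamic programming on an $m$-dimensional grid of accumulated rewards. Table 1 compares the guarantees.

**Techniques** Approximating an average by a few samples is Maurey's method; see Barman [2015] for algorithmic uses. We maintain samples by reservoir sampling [Vitter, 1985] and merge-and-reduce [Bentley and Saxe, 1980]. We compress forecasts by multilevel Monte Carlo [Giles, 2008]. Our correction term is inspired by doubly robust estimation [Robins et al., 1994] and by penalties for information relaxation [Brown et al., 2010]. Storing a forecast in the state resembles the promised utility of Spear and Srivastava [1987].

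Conditioning on intermediate vertices is used for robust shortest paths by Li et al. [2024]. The block partition in our lower bound is standard [Manurangsi, 2020].

*Table 1: Guarantees for $p$-means with positive rewards and fixed finite $p<1$. The two exponents in the last rows are optimal under Gap-ETH, the second up to logarithms.*

| | Aggregates | Transitions | Time for error $\varepsilon$ |
|---|---|---|---|
| Xiong and Singh [2025] | expected rewards | single turn | polynomially many linear problems |
| Peng et al. [2025] | each trajectory | stochastic | $\mathrm{poly}(n)\,(mH/\varepsilon)^{O(m)}$ |
| Algorithm 1 | each trajectory | deterministic | $n^{O(1/\varepsilon)}$ |
| Algorithm 2 | each trajectory | stochastic | $n^{\widetilde O(1/\varepsilon)}$ |

## 3 Preliminaries and Notations

An *environment* has finitely many states in layers $0,\dots,H$, with one initial state. In state $s$ the policy takes one of finitely many actions $a$, and a state $s'$ in the next layer is drawn from $P(\cdot\mid s,a)$. A triple $e=(s,a,s')$ of positive probability is an *edge*, and it carries a reward $r(e)\in[0,1]^m$. The *return* $R\in[0,1]^m$ of a trajectory is the average reward of its $H$ edges.

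The environment is *token-level* if its transitions are deterministic. In that case the prompt is fixed, actions are tokens, and the state holds whatever the rewards and the reference model need to know about the prefix. Random transitions model prompts, user replies and tool outputs.

A policy may use the whole history and private randomness. Given a reference policy $\pi_{\rm ref}(a\mid s)>0$, a coefficient $\beta\ge0$ and an aggregation $f$, we maximize
$$J(\pi)=\mathbb E_\pi[f(R)]-\beta\,\mathrm{KL}(\pi).\tag{1}$$
Here $\mathrm{KL}(\pi)$ is the KL divergence between the trajectory laws of $\pi$ and $\pi_{\rm ref}$. Write $J^*$ for the optimum. For linear $f$, dynamic programming solves (1) in polynomial time.

The input lists all states, edges and rational parameters explicitly, and $n$ denotes its length. An algorithm has *error* $\varepsilon$ if, with probability at least $2/3$, it outputs a policy with $J(\pi)\ge J^*-\varepsilon$. Its running time includes the time to execute that policy. Multiplicative constants in running times may depend on the parameter $K$.

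### 3.1 Multi-Objective Learning

**Assumption 3.1.** The aggregation is
$$f(z)=\psi\Big(\sum_{i=1}^m\alpha_i\,\varphi(z_i)\Big),$$
where the probability vector $\alpha$ is part of the input and $\varphi,\psi$ are fixed polynomial-time computable functions. The utility $\varphi:[0,1]\to[0,1]$ is continuous, concave and not affine. The function $\psi\in C^2[0,1]$ is convex with $\psi'>0$, and $f$ is concave for every $\alpha$.

Taking $\psi$ to be the identity gives every non-linear separable concave welfare function, up to normalization. Unless stated otherwise, the positive constants $c,C,K_0$ depend only on $\varphi$ and $\psi$, and they may change between lines.

Let $w(u)=u(1-u)$. Define
$$\Delta_u(h)=\varphi(u)-\frac{\varphi(u-h)+\varphi(u+h)}2,$$
$$\omega(K)=\sup\Big\{\Delta_u(h):\ 0\le h\le\min(u,1-u),\ h^2\le \frac{w(u)}K\Big\}.\tag{2}$$
Since $\varphi$ is concave and not affine, $\omega(K)>0$. In approximation theory, $2\omega(K)$ is the second-order Ditzian–Totik modulus of $\varphi$ at scale $K^{-1/2}$.

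**Example 3.2 ($p$-means).** Let the actual rewards be $b+(B-b)z_i\in[b,B]$ with $0<b<B$, and let $-\infty<p<1$. Take $\varphi(u)$ to be $((b+(B-b)u)^p-1)/p$, read as a logarithm when $p=0$, and rescaled to have range $[0,1]$. Take $\psi=b+(B-b)\varphi^{-1}$. Then $f$ is the weighted $p$-mean. Since $-\varphi''$ lies between two positive constants, $\omega(K)=\Theta(1/K)$.

**Example 3.3 (Other utilities).** Let $\psi$ be the identity. A requirement level $\varphi(u)=\min(u,a)$ with $0<a<1$ has $\omega(K)=\Theta(K^{-1/2})$. The utility $u^p$ with $0<p<1$ has $\omega(K)=\Theta(K^{-p})$. The entropy $-u\ln u$ is not Lipschitz, yet it has $\omega(K)=\Theta(1/K)$.

### 3.2 Multi-Group Learning

There are $N$ groups with population shares $\zeta_1,\dots,\zeta_N$. Group $k$ evaluates a trajectory by its own $p$-mean $f_k$ of the rewards in $[b,B]$, with weights $\alpha^{(k)}$ and exponent $p_k$. We consider two aggregations across groups:
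$$f(z)=\Big(\sum_k\zeta_kf_k(z)^q\Big)^{1/q}\qquad\text{and}\qquad f(z)=-\sum_k\zeta_k\big(c_k-f_k(z)\big)_+^2.\tag{3}$$
The first is a social welfare. The second, with requirements $c_k\in[b,B]$, vanishes when the trajectory satisfies every group. We assume $|p_k|,|q|\le p_{\max}$.

## 4 Algorithm for Token-Level Generation

Replace every edge by a path of $K$ edges with the same reward, where only the first involves a choice. This leaves $J$ unchanged and makes $H$ divisible by $K$. The *checkpoints* $\mathbf c$ of a trajectory are its states in layers $H/K,2H/K,\dots,H$.

A unit flow $x$ from the initial state to the last layer defines a Markov policy $\pi_x(a\mid s)=x_{s,a}/\sum_{a'}x_{s,a'}$. Let
$$V(x)=f\Big(\frac1H\sum_e x_e\,r(e)\Big)-\beta\sum_{s,a}x_{s,a}\ln\frac{\pi_x(a\mid s)}{\pi_{\rm ref}(a\mid s)}.$$
This concave function aggregates the expected rewards of $\pi_x$.

> **Algorithm 1: Checkpoint Planning**
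>
> 1. For each feasible $\mathbf c$, maximize $V$ over the unit flows that pass entirely through every state of $\mathbf c$. Let $V_{\mathbf c}$ be the value and $\pi_{\mathbf c}$ the policy.
> 2. Draw $\mathbf c$ with probability proportional to $\exp(V_{\mathbf c}/\beta)$. If $\beta=0$, take the best $\mathbf c$.
> 3. Generate from $\pi_{\mathbf c}$.

**Theorem 4.1 (Token-Level).** *Under Assumption 3.1, for every integer $K\ge K_0$, Algorithm 1 runs in time $n^{K+O(1)}$ and has error $C\omega(K)$ in token-level environments.*

Fixing the checkpoints makes the $K$ segments independent, so the return stays close to its mean. In a stochastic environment the policy cannot fix future states, and we need a different method.

## 5 General Algorithm for Non-Linear Aggregation

Our planner keeps a small random sample of its trajectory. Whenever it thins this sample, it forecasts the final gradient of $f$ and pays for the sampling noise at the forecast prices. A penalty discourages biased forecasts. The remaining error is a product of sampling error and forecast error, each of order $K^{-1/2}$.

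### 5.1 Smooth Aggregations

For a probability vector $\alpha$, write $\langle a,b\rangle=\sum_i\alpha_ia_ib_i$ and $\|b\|_z^2=\sum_i\alpha_iw(z_i)b_i^2$. We measure errors in Hellinger distance:
$$d(u,v)^2=(\sqrt u-\sqrt v)^2+(\sqrt{1-u}-\sqrt{1-v})^2,\qquad D(z,z')^2=\sum_i\alpha_i\,d(z_i,z_i')^2.$$

**Definition 5.1.** A function $f:[0,1]^m\to\mathbb R$ is *$M$-smooth* for the weights $\alpha$ if there is a map $G:[0,1]^m\to[-M,M]^m$ such that, for all $z,z'$,
$$|f(z')-f(z)-\langle G(z),z'-z\rangle|\le M\,D(z,z')^2,\tag{4}$$
$$\|G(z')-G(z)\|_z\le M\,D(z,z').\tag{5}$$

### 5.2 The Augmented Environment

Let $K\ge2$ be a power of two, $T=K^2$ and $L=\log_2T$. Subdivide edges as in Section 4, and split the horizon into $T$ equal blocks.

For $t\in[T]$, let $2^{\ell(t)}$ be the largest power of two dividing $t$. Put
$$I_t=\{t-2^{\ell(t)}+1,\dots,t\},\qquad \mu_t=|I_t|/T,\qquad t^+=t+2^{\ell(t)}.$$
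The indices $u$ with $u^+=t$ are $t-2^j$ for $0\le j<\ell(t)$. Their intervals $I_u$, together with $\{t\}$, partition $I_t$.

**Samples** During block $t$ we store one edge. The $j$-th edge of the block, once traversed, replaces the stored edge with probability $1/j$. Let $e_t$ be the edge stored at the end.

To *merge* two $K$-tuples of edges, keep one of the two entries in each position, using fresh fair coins. At the end of block $t$, start from $(e_t,\dots,e_t)$ and merge it successively with $x_{t-2^j}$ for $j=0,\dots,\ell(t)-1$. Call the result $x_t$, and let $z_t$ be its average reward. The noise introduced by these merges is
$$\eta_t=\mu_tz_t-\frac{r(e_t)}T-\sum_{u:\,u^+=t}\mu_uz_u.$$

**Forecasts** Let $\mathcal G_j$ be the set of values of $G$ at averages of $2^j$ edge rewards, with repetition allowed, and let $\mathcal G_{-1}=\{0\}$. Let $\mathcal L$ consist of all vectors
$$\sum_{j=0}^{L/2}\frac{2^j}K\sum_{k=1}^{K/2^j}(g_{j,k}-g'_{j,k}),\qquad g_{j,k}\in\mathcal G_j,\quad g'_{j,k}\in\mathcal G_{j-1}.\tag{6}$$
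For $t<T$, after seeing $x_t$, the policy chooses a forecast $\lambda_t\in\mathcal L$ as an extra action. The last forecast is forced to be $\lambda_T=G(z_T)$.

**Memory** The record of block $u$ consists of $x_u$, $\lambda_u$ and the state at the end of that block. For $t<T$, the memory $Y_t$ lists the records with $u\le t<u^+$. There are at most $L$ of them, and $Y_0$ is empty. During block $t$, the augmented state consists of $Y_{t-1}$, the current state and the stored edge. At the forecast step it also contains $x_t$.

For a policy $\sigma$ in this augmented environment, define
$$U=f(z_T)-\sum_{t=1}^T\langle\lambda_t,\eta_t\rangle,$$
$$\Phi(\sigma)=\mathbb E[U]-\frac1M\sum_{t<T}\mu_t\,\mathbb E\Big\|\mathbb E[\lambda_{t^+}-\lambda_t\mid Y_t]\Big\|_{z_t}^2-\beta\,\mathrm{KL}^+(\sigma).\tag{7}$$
Here $\mathrm{KL}^+(\sigma)$ is the expected sum, over environment steps, of the KL divergence between the action distributions of $\sigma$ and $\pi_{\rm ref}$.

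> **Algorithm 2: Second-Order Planning**
>
> 1. Build the augmented environment.
> 2. Maximize $\Phi$ over its Markov policies. This is a concave program in the occupancy measure (Lemma A.1).
> 3. Execute the resulting policy, simulating the coins and the memory privately.

### 5.3 Guarantees

**Theorem 5.2 (Smooth Aggregation).** *Let $f$ be $M$-smooth, with $f$ and $G$ computable in polynomial time. In every environment and for every $\beta\ge0$, Algorithm 2 runs in time $n^{O(K\log^2K)}$ and has error*
$$\frac{80\,M\,(2\log_2K)^4}{K}.$$

The theorem needs neither concavity nor separability. Applying it to a smoothed utility gives the following result.

**Theorem 5.3 (Multi-Objective).** *Under Assumption 3.1, for every power of two $K\ge K_0$, error $C\omega(K)\log^5K$ is achievable in every environment in time $n^{O(K\log^2K)}$.*

**Theorem 5.4 (Multi-Group).** *For both aggregations in (3) and every $0<\varepsilon<1/2$, error $\varepsilon$ is achievable in every environment in time $n^{O(\varepsilon^{-1}\log^6(1/\varepsilon))}$. The constant in the exponent depends only on $b,B,p_{\max}$.*

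## 6 Lower Bound

We use the randomized Gap Exponential Time Hypothesis in its standard bounded-occurrence form [Dinur, 2016; Manurangsi, 2020].

**Assumption 6.1 (Gap-ETH).** There are constants $\delta,c_0,d_0>0$ with the following property. Consider 3-CNF formulas with $\nu$ clauses in which each variable occurs between $1$ and $d_0$ times. No bounded-error randomized algorithm running in time $O(2^{c_0\nu})$ distinguishes the satisfiable formulas from those in which every assignment violates at least $\delta\nu$ clauses.

Constants in this section may also depend on $\delta,c_0,d_0$.

**Theorem 6.2 (Lower Bound).** *Under Assumptions 3.1 and 6.1, for every integer $K\ge K_0$, no algorithm with running time $O(n^{cK})$ has error $c\,\omega(K)$. This holds even for token-level environments with one state per layer, uniform weights and $\beta=0$.*

Combining the upper and lower bounds answers both questions.

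**Corollary 6.3 (Characterization).** *Let $\varepsilon_{\rm tok}(K)$ and $\varepsilon_{\rm all}(K)$ be the infima of the errors achievable in time $O(n^K)$ in token-level and in general environments. Under Assumptions 3.1 and 6.1, for all large $K$,*
$$c\,\omega(K)\le\varepsilon_{\rm tok}(K)\le C\omega(K),\qquad c\,\omega(K)\le\varepsilon_{\rm all}(K)\le C\omega(K)\log^7K.$$
*In particular, for each $p$-mean in Example 3.2, the optimal exponent for error $\varepsilon$ is $\Theta(1/\varepsilon)$ at the token level and $\widetilde\Theta(1/\varepsilon)$ in general.*

## 7 Conclusion

Under Gap-ETH, the computational cost of a separable concave aggregation is determined by its modulus $\omega$. Random transitions change the achievable error by at most a polylogarithmic factor. For $p$-means, the number of objectives and groups does not enter the exponent.

Three questions remain. First, we do not know whether the logarithmic gap for stochastic environments is necessary. Second, our characterization does not cover non-separable rules such as the minimum. Last, our algorithms enumerate an explicit state space and are not practical at the scale of a language model. It would be useful to combine the corrected objective (7) with function approximation.

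## A Proof of Theorems

We use two standard facts. Every policy in a finite-horizon environment has the same state-action occupancy measure as some Markov policy [Puterman, 1994, Theorem 5.5.1]. By convexity of the KL divergence, this replacement does not increase the expected sum of per-step divergences from $\pi_{\rm ref}$. Also, the concave programs below can be solved to any prescribed additive accuracy in time polynomial in their size [Grötschel et al., 1988].

### A.1 Proof of Theorem 4.1

With deterministic transitions, every distribution $Q$ over paths is the law of a policy. Let $q$ be the law of its checkpoints, and let $Q_{\mathbf c}$ be the conditional path laws. These have disjoint supports, so
$$J(Q)=\sum_{\mathbf c}q_{\mathbf c}J(Q_{\mathbf c})+\beta\,\mathrm{Ent}(q),\tag{8}$$
where $\mathrm{Ent}$ is Shannon entropy.

Let $x$ be the flow of edge probabilities under $Q_{\mathbf c}$. Jensen's inequality for $f$ and the replacement by a Markov policy give $J(Q_{\mathbf c})\le V(x)\le V_{\mathbf c}$. Hence
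$$J^*\le\max_q\Big\{\sum_{\mathbf c}q_{\mathbf c}V_{\mathbf c}+\beta\,\mathrm{Ent}(q)\Big\}.$$
Step 2 of the algorithm attains this maximum. By (8), it suffices to prove $J(\pi_{\mathbf c})\ge V_{\mathbf c}-C\omega(K)$.

The policy $\pi_{\mathbf c}$ is Markov and visits every checkpoint with probability one, so its $K$ segments are independent. Put $z=\mathbb E R$. Lemma B.2(c) gives $\mathrm{Var}(R_i)\le w(z_i)/K$.

By Lemma B.1, there is a function $g$ with $\|\varphi-g\|_\infty\le C\omega(K)$ and $|g''|\le A/w$, where $A=CK\omega(K)$. Let $u\in(0,1)$ and let $s$ lie strictly between $u$ and $v$. Concavity of $w$ gives $|v-s|/w(s)\le|v-u|/w(u)$. Taylor's formula with integral remainder therefore yields
$$|g(v)-g(u)-g'(u)(v-u)|\le A(v-u)^2/w(u).$$
Taking $u=z_i$ and $v=R_i$ gives $\mathbb E\varphi(R_i)\ge\varphi(z_i)-C\omega(K)$. This also holds if $z_i\in\{0,1\}$, since $R_i$ is then constant. As $\psi$ is convex, increasing and Lipschitz,
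$$\mathbb Ef(R)\ge\psi\Big(\sum_i\alpha_i\mathbb E\varphi(R_i)\Big)\ge f(z)-C\omega(K).$$
The KL terms of $J(\pi_{\mathbf c})$ and $V_{\mathbf c}$ are equal, which proves the error bound. There are $O(n^K)$ programs, each of polynomial size. ∎

### A.2 Proof of Theorem 5.2

We show that the program is tractable, that it hardly overestimates any Markov policy, and that its optimum is close to $J^*$.

**Lemma A.1.** *On Markov policies, $\Phi$ is a concave function of the occupancy measure. Every augmented policy $\sigma$ has a Markov counterpart with value at least $\Phi(\sigma)$. The augmented environment has size $n^{O(K\log^2K)}$.*

*Proof.* Suppose $u<t<u^+$. Then $\ell(t)<\ell(u)$, so $t$ and $u^+$ are both multiples of $2^{\ell(t)}$, and thus $t^+\le u^+$. It follows that every record of $Y_t$ is still in $Y_{t^+-1}$. The state-action pair at the forecast step of block $t^+$ therefore determines $Y_t$, $\lambda_t$ and $\lambda_{t^+}$. Hence
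$$p_t(y)=\Pr(Y_t=y),\qquad v_t(y)=\mathbb E\big[(\lambda_{t^+}-\lambda_t)\mathbf 1\{Y_t=y\}\big]$$
are linear in the occupancy measure.

The expectation in the $t$-th penalty term of (7) equals $\sum_y\|v_t(y)\|_{z_t(y)}^2/p_t(y)$, with $0/0=0$. This is convex. Each term of $U$ is determined by one state-action pair, so $\mathbb EU$ is linear. For Markov policies, $\mathrm{KL}^+$ is convex in the occupancy measure. Passing to the Markov counterpart preserves the first two terms of (7) and does not increase $\mathrm{KL}^+$.

A forecast is specified by $O(KL)$ edges, and the memory has at most $L$ records. This gives the size bound. ∎

The merges assign a $K$-tuple to each dyadic interval $I\subseteq[T]$. A singleton $\{t\}$ receives $(e_t,\dots,e_t)$, and a larger interval receives the merge of the tuples of its halves. Let $z_I$ be the average reward of this tuple, and let
$$\rho_I=\frac1{|I|}\sum_{t\in I}r(e_t).$$
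Thus $z_t=z_{I_t}$, and we write $\rho_t=\rho_{I_t}$.

**Lemma A.2.** *Under every augmented policy, $\mathbb E D(z_I,\rho_I)^2\le L^2/K$ for all dyadic $I$, and $\mathbb E|f(R)-f(\rho_T)|\le3M/K$.*

*Proof.* We prove the bound $\ell^2/K$ for $|I|=2^\ell$ by induction. It is trivial for $\ell=0$. Let $I',I''$ be the halves of $I$, and let $\bar z=(z_{I'}+z_{I''})/2$. Given everything before the merge, $z_I$ is an average of $K$ independent vectors and has mean $\bar z$. So $\mathbb ED(\bar z,z_I)^2\le1/K$ by Lemma B.2(c). Joint convexity of $D^2$ and the induction hypothesis give $\mathbb ED(\bar z,\rho_I)^2\le(\ell-1)^2/K$. The triangle and Minkowski inequalities complete the step.

For the second claim, consider a block after $j$ steps. Take $j$ times the reward of the stored edge, minus the total reward of those steps. This is a martingale under every policy, because each coin is tossed after its edge is traversed. Therefore $r(e_t)$ minus the average reward of block $t$ has mean zero given the earlier blocks, and its coordinates lie in $[-1,1]$. It follows that $\mathbb E(\rho_{T,i}-R_i)^2\le1/T=1/K^2$.

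Finally, (4) and $d(u,v)^2\le2|u-v|$ give $|f(R)-f(\rho_T)|\le3M\sum_i\alpha_i|R_i-\rho_{T,i}|$. Taking expectations proves the claim. ∎

Let $\mathcal F_t$ be the full augmented history up to and including the choice of $\lambda_t$. Define
$$b_t=\mathbb E[\lambda_{t^+}-\lambda_t\mid\mathcal F_t],\qquad \mathcal B(\sigma)=\sum_{t<T}\mu_t\,\mathbb E\|b_t\|_{z_t}^2.$$
By Jensen's inequality, the penalty in (7) is at most $\mathcal B(\sigma)/M$. For a Markov policy the two are equal, since $Y_t$ determines the augmented state at the start of block $t+1$.

**Lemma A.3.** *Every augmented policy satisfies*
$$|\mathbb Ef(R)-\mathbb EU|\le\frac{\mathcal B(\sigma)}M+\frac{3ML^4}K.$$

*Proof.* Put $\xi_t=\mu_t(z_t-\rho_t)$ and $D_t=D(z_t,\rho_t)$. The partition of $I_t$ gives $\eta_t=\xi_t-\sum_{u^+=t}\xi_u$. Summing by parts,
$$\langle\lambda_T,z_T-\rho_T\rangle=\sum_{t\le T}\langle\lambda_t,\eta_t\rangle+\sum_{t<T}\langle\lambda_{t^+}-\lambda_t,\xi_t\rangle.$$
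Since $\lambda_T=G(z_T)$, inequality (4) becomes
$$\Big|f(\rho_T)-U+\sum_{t<T}\langle\lambda_{t^+}-\lambda_t,\xi_t\rangle\Big|\le MD_T^2.\tag{9}$$

The vector $\xi_t$ is $\mathcal F_t$-measurable, so the $t$-th summand has expectation $\mathbb E\langle b_t,\xi_t\rangle$. By (6), every forecast has sup-norm at most $M(L+1)$. As $L\ge2$, this gives $\|b_t\|_\infty\le3ML$. Lemma B.2(b) and the AM–GM inequality yield
$$|\langle b_t,\xi_t\rangle|\le\mu_t\big(2\|b_t\|_{z_t}D_t+3MLD_t^2\big)\le\mu_t\Big(\frac{\|b_t\|_{z_t}^2}M+M(1+3L)D_t^2\Big).$$

For each $\ell<L$, the weights $\mu_t$ with $\ell(t)=\ell$ sum to $1/2$. Thus $\sum_{t<T}\mu_t=L/2$. By (9) and Lemma A.2, the error beyond $\mathcal B(\sigma)/M$ is at most
$$\frac MK\Big(3+L^2+\frac{(1+3L)L^3}2\Big)\le\frac{3ML^4}K.\qquad∎$$

**Lemma A.4.** *For every policy $\pi$ there is an augmented policy $\sigma$ with the same trajectory law, with $\mathrm{KL}^+(\sigma)=\mathrm{KL}(\pi)$, and with $\mathcal B(\sigma)\le70M^2L^3/K$.*

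*Proof.* Let $\sigma$ draw each environment action from its conditional law under $\pi$ given the environment history. It ignores all samples and forecasts. The first two claims follow, and it remains to choose the forecasts.

*Constructing the forecasts.* Given the final tuple $x_T$, let $z^{(j)}$ be the average reward of $2^j$ independent uniform entries of $x_T$, for $0\le j<L/2$. Let $z^{(L/2)}=z_T$. Put
$$X_0=G(z^{(0)}),\qquad X_j=G(z^{(j)})-G(z^{(j-1)})\quad(j\ge1).$$
Then $\sum_jX_j=\lambda_T$. By (5) and Lemma B.2(c), $\mathbb E\|G(z^{(j)})-G(z_T)\|_{z_T}^2\le M^22^{-j}$. Together with $\|G\|_\infty\le M$, this gives
$$\|X_j\|_\infty\le2M,\qquad\mathbb E\|X_j\|_{z_T}^2\le6M^22^{-j}.\tag{10}$$

Let $\mathcal P_t$ be the history of the environment and the coins through the merges of block $t$. For each $j$, draw $K/2^j$ samples from the conditional law of $X_j$ given $\mathcal P_t$, all independently and with fresh randomness. Let $\lambda_t$ be the sum over $j$ of their averages. Then $\lambda_t\in\mathcal L$, and its conditional mean is $\Lambda_t=\mathbb E[\lambda_T\mid\mathcal P_t]$.

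Forecasts influence neither the environment nor the coins. Therefore $\mathbb E[\lambda_{t^+}\mid\mathcal F_t]=\Lambda_t$ and $b_t=\Lambda_t-\lambda_t$. Since $z_t$ is $\mathcal P_t$-measurable, adding conditional variances gives
$$\mathbb E\|b_t\|_{z_t}^2\le\sum_{j=0}^{L/2}\frac{2^j}K\,\mathbb E\|X_j\|_{z_t}^2.\tag{11}$$

*Summing over a level.* Fix $\ell<L$, and let $\bar z$ be the average of $z_I$ over the dyadic intervals of length $2^\ell$. Convexity and Lemma A.2 give $\mathbb ED(\bar z,\rho_T)^2\le L^2/K$, and hence $\mathbb ED(\bar z,z_T)^2\le4L^2/K$. Concavity of $w$ and Lemma B.2(b) give
$$\sum_{t:\ell(t)=\ell}\mu_tw(z_{t,i})\le w(\bar z_i)\le2w(z_{T,i})+2d(z_{T,i},\bar z_i)^2.$$
Using (10), we obtain
$$\sum_{t:\ell(t)=\ell}\mu_t\,\mathbb E\|X_j\|_{z_t}^2\le12M^22^{-j}+\frac{32M^2L^2}K.$$
Substitute this into (11) and use $\sum_j2^j/K\le2$. The level contributes at most
$$\frac{M^2}K\big(12(L/2+1)+64L^2\big)\le\frac{70M^2L^2}K$$
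to $\mathcal B(\sigma)$. There are $L$ levels. ∎

We now finish the proof of the theorem. Let $\sigma^*$ be obtained from an optimal policy by Lemma A.4. Lemma A.3 gives
$$\Phi(\sigma^*)\ge J^*-\frac{2\mathcal B(\sigma^*)}M-\frac{3ML^4}K\ge J^*-\frac{73ML^4}K.$$
By Lemma A.1, we can compute within the stated time a Markov policy $\hat\sigma$ with $\Phi(\hat\sigma)\ge\Phi(\sigma^*)-M/K$.

Let $\hat\pi$ be the policy that executes $\hat\sigma$. Averaging over the private memory gives $\mathrm{KL}(\hat\pi)\le\mathrm{KL}^+(\hat\sigma)$. The penalty of $\hat\sigma$ equals $\mathcal B(\hat\sigma)/M$, so Lemma A.3 gives
$$J(\hat\pi)\ge\Phi(\hat\sigma)-\frac{3ML^4}K\ge J^*-\frac{80ML^4}K.\qquad∎$$

### A.3 Proof of Theorem 5.3

Take $g$ from Lemma B.4, and extend $\psi$ beyond $[0,1]$ along its tangent lines. Put $\tilde f(z)=\psi(\sum_i\alpha_ig(z_i))$. Then $\|f-\tilde f\|_\infty\le C\omega(K)$. By Lemmas B.3 and B.4, $\tilde f$ is $M$-smooth with $M=CK\omega(K)\log K$. Theorem 5.2 applied to $\tilde f$ gives error $C\omega(K)\log^5K$ for $f$.

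The program needs the values of $\tilde f$ and $G$ only to an accuracy depending on $K,\varphi,\psi$, because (7) is uniformly Lipschitz in those values. Finite tables for the fixed continuous functions $g,g',\psi,\psi'$ therefore suffice. ∎

### A.4 Proof of Theorem 5.4

Lemma B.2(b) implies $|u-v|\le3d(u,v)$. So a function of one coordinate with bounded first and second derivatives is $O(1)$-smooth, for the weight concentrated on that coordinate.

The maps $x\mapsto(x^p-1)/p$ on $[b,B]$, and their inverses, have first and second derivatives bounded uniformly over $|p|\le p_{\max}$. The maps $x\mapsto-(c_k-x)_+^2$ have bounded Lipschitz derivatives on $[b,B]$. Each aggregation in (3) is built from these maps by a bounded number of rounds of composition and convex combination. By Lemma B.3 it is $O(1)$-smooth for the weights $\sum_k\zeta_k\alpha^{(k)}$, with an explicit $G$. Apply Theorem 5.2 with $K=\Theta(\varepsilon^{-1}\log^4(1/\varepsilon))$. ∎

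### A.5 Proof of Theorem 6.2

Fix a large $K$. Choose a rational $u\in(0,1)$ and an $h$ admissible in (2) with $\Delta_u(h)\ge\omega(K)/2$. We may assume $u\le1/2$: otherwise, work with $\varphi(1-\cdot)$ and replace every reward $r$ by $1-r$. By concavity, $\Delta_u$ is non-negative and non-decreasing on $[0,u]$.

**The environment** Take a formula as in Assumption 6.1. Assign each clause to one of $K$ clause blocks and each variable to one of $K$ variable blocks, independently and uniformly.

For a pair $(k,l)$, count the occurrences of variables from block $l$ in clauses from block $k$. This count has mean at most $3\nu/K^2$. Its variance is $O(\nu)$, because occurrences are bounded. By Chebyshev's inequality, with probability $1-o(1)$ all the counts are at most $s=\lfloor6\nu/K^2\rfloor$. We reject if this fails. Otherwise each block involves at most $6\nu/K$ variables.

The environment has $2K$ steps, one for each block. At a variable block, the action is an assignment to its variables. At a clause block, the action is an assignment to the variables of its clauses that satisfies all those clauses. We reject if none exists. The reference policy is uniform.

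For a trajectory, let $y_{kl},y'_{kl}\in\{0,1\}^s$ be the values that clause block $k$ and variable block $l$ give to their shared variables, padded with zeros. Call $(k,l)$ a *conflict* if $y_{kl}\ne y'_{kl}$.

A satisfying assignment gives a trajectory without conflicts. Suppose instead that every assignment violates $\delta\nu$ clauses. Each clause violated by the variable blocks' assignment contains an occurrence on which the two sides disagree. So every trajectory has at least $\delta'K^2$ conflicts, where $\delta'=\delta/6$.

**The objectives** Let $q=\lceil2uK\rceil\le K$ and $a=uK/q\le1/2$. There is one objective for each list $(k_j,l_j,v_j,\theta_j)_{j=1}^q$ in which the $k_j$ are distinct, the $l_j$ are distinct, $v_j\in\{0,1\}^s$ and $\theta_j\in\{0,1\}$. All objectives have equal weight. Put
$$\chi_j=(-1)^{\theta_j+v_j\cdot y_{k_jl_j}},\qquad\chi'_j=(-1)^{\theta_j+v_j\cdot y'_{k_jl_j}}.$$
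The objective receives $a(1+\chi_j)$ at clause block $k_j$, receives $a(1-\chi'_j)$ at variable block $l_j$, and receives zero elsewhere. Each reward lies in $[0,1]$ and depends only on the current action. The return is
$$u+\frac uqS,\qquad S=\sum_{j=1}^q\frac{\chi_j-\chi'_j}2.$$

For a uniformly random objective, $S$ is symmetric, as flipping all $\theta_j$ shows. Every trajectory therefore satisfies
$$\sum_i\alpha_i\varphi(R_i)=\varphi(u)-\mathbb E\,\Delta_u\big(u|S|/q\big).\tag{12}$$
In particular $f(R)\le\psi(\varphi(u))$, with equality when there is no conflict.

**The gap** Fix a trajectory with at least $\delta'K^2$ conflicts. We claim that
$$\Pr(u|S|/q\ge h)\ge c_1,\tag{13}$$
where $c_1>0$ depends only on $\delta$. At a conflict, $(\chi_j,\chi'_j)$ is uniform on $\{\pm1\}^2$. Let $q_0\ge2$ be a sufficiently large constant depending on $\delta$.

First suppose $q>q_0$. Let $Q$ count the indices with $\chi_j\ne\chi'_j$. Since $Q\le q$ and $\mathbb EQ\ge\delta'q/2$, we have $Q\ge\delta'q/4$ with probability at least $\delta'/4$. Given all $k_j,l_j,v_j$, the variable $S$ is a sum of $Q$ independent uniform signs. On this event $2\sqrt q\le4\sqrt{Q/\delta'}$. So for large $q_0$, the central limit theorem shows that $|S|\ge2\sqrt q$ with probability bounded below in terms of $\delta$. As $q\le4uK$, this implies $u|S|/q\ge\sqrt{u/K}\ge h$.

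Now suppose $q\le q_0$, and take $K\ge4q_0/\delta'$. Reveal the pairs $(k_j,l_j)$ one at a time. Earlier pairs exclude at most $2q_0K$ choices, so each new pair is a conflict with conditional probability at least $\delta'/2$. Hence $\Pr(S=q)\ge(\delta'/8)^{q_0}$. On this event $u|S|/q=u\ge h$. This proves (13).

By (12) and (13), such a trajectory has
$$f(R)\le\psi(\varphi(u))-\gamma,\qquad\gamma=\tfrac12c_1\,\omega(K)\min\psi'.$$

**The reduction** There are at most $2K\cdot2^{6\nu/K}$ edges and $K^{2K}2^{K+6\nu/K}$ objectives. For fixed $K$, the input thus has length $n=O(2^{13\nu/K})$ and can be built in time $2^{O(\nu/K)}$.

Suppose an algorithm has error $\gamma/4$ and time $O(n^{cK})$ with $c<c_0/13$. Run it, generate one trajectory, and accept if there are fewer than $\delta'K^2$ conflicts. If every assignment violates $\delta\nu$ clauses, we never accept.

If the formula is satisfiable and the algorithm succeeds, the non-negative loss $\psi(\varphi(u))-f(R)$ has mean at most $\gamma/4$. By Markov's inequality we then accept with probability at least $3/4$. For large $K$, a constant number of repetitions contradicts Assumption 6.1. ∎

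### A.6 Proof of Corollary 6.3

Apply Theorem 4.1 with parameter $\lfloor K/2\rfloor$. Apply Theorem 5.3 with a power of two of order $K/\log^2K$, and Theorem 6.2 with parameter $\lceil K/c\rceil$. Inequality (14) below converts each resulting bound into the stated bound in terms of $\omega(K)$. The last claim follows from Example 3.2. ∎

## B Auxiliary Lemmas

**Lemma B.1** (Ditzian and Totik [1987], Theorem 2.1.1, for order two, the uniform norm and step weight $\sqrt w$). *There are absolute constants $C,K_0$ such that, for every continuous concave $\varphi$ on $[0,1]$ and every $K\ge K_0$,*
$$C^{-1}\omega(K)\le\inf_g\Big\{\|\varphi-g\|_\infty+\frac1K\|wg''\|_\infty\Big\}\le C\omega(K).$$
*The infimum is over continuous $g$ whose derivative is locally absolutely continuous on $(0,1)$.*

The product of $K$ and this infimum is non-decreasing in $K$. Consequently,
$$K'\omega(K')\le CK\omega(K)\qquad(K_0\le K'\le K).\tag{14}$$
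In particular, $K\omega(K)\ge c$ under Assumption 3.1.

**Lemma B.2 (Hellinger Distance).**

*(a) $D$ satisfies the triangle inequality, and $D^2$ is jointly convex. Also $d(u,v)^2\le2|u-v|$, and $d(u,v)^2\le(u-v)^2/w(u)$ for $0<u<1$.*

*(b) With $d=d(u,v)$, we have $|v-u|\le2\sqrt{w(u)}\,d+d^2$ and $w(v)\le2w(u)+2d^2$. Consequently,*
$$|\langle b,z'-z\rangle|\le2\|b\|_zD(z,z')+\|b\|_\infty D(z,z')^2.$$

*(c) Let $Z$ be an average of $k$ independent vectors in $[0,1]^m$, and let $z=\mathbb EZ$. Then $\mathrm{Var}(Z_i)\le w(z_i)/k$ and $\mathbb ED(z,Z)^2\le1/k$.*

*Proof.* (a) $D$ is a weighted Euclidean distance between vectors of square roots, and $\sqrt{uv}$ is jointly concave. The two bounds follow from $(\sqrt u-\sqrt v)^2\le\min\{|u-v|,(u-v)^2/u\}$, applied also to $1-u$ and $1-v$.

(b) Put $x=\sqrt v-\sqrt u$ and $y=\sqrt{1-v}-\sqrt{1-u}$. Then $v-u=2\sqrt u\,x+x^2=-2\sqrt{1-u}\,y-y^2$. Averaging these expressions with weights $1-u$ and $u$ gives
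$$v-u=2\sqrt{w(u)}\big(\sqrt{1-u}\,x-\sqrt u\,y\big)+(1-u)x^2-uy^2.$$
The first bound follows by Cauchy–Schwarz. The second follows because $w$ is $1$-Lipschitz. The third follows from the first by Cauchy–Schwarz over the coordinates.

(c) A variable in $[0,1]$ with mean $u$ has variance at most $w(u)$. Use independence and concavity of $w$, and then apply (a). Coordinates with $w(z_i)=0$ are constant. ∎

**Lemma B.3 (Closure).**

*(a) If each $F_k$ is $M$-smooth for $\alpha^{(k)}$, then a convex combination $\sum_k\zeta_kF_k$ is $M$-smooth for $\alpha=\sum_k\zeta_k\alpha^{(k)}$.*

*(b) Let $F$ be $M$-smooth with values in an interval of length $C_1$. Suppose $\psi'$ is bounded by $C_2$ and $C_2$-Lipschitz on that interval. Then $\psi\circ F$ is $CM$-smooth, where $C$ depends only on $C_1,C_2$.*

*Proof.* (a) Take $G_i=\sum_k\zeta_k\alpha_i^{(k)}G_i^{(k)}/\alpha_i$, with $G_i=0$ if $\alpha_i=0$. Then (4) follows by linearity in the weights, and (5) by Jensen's inequality in each coordinate.

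(b) Fix $z$, and consider the point $z''_i=z_i+w(z_i)G_i(z)/(2M)$ of the cube. Lemma B.2(a) gives $D(z,z'')^2\le\|G(z)\|_z^2/(4M^2)$. By (4),
$$C_1\ge F(z'')-F(z)\ge\frac{\|G(z)\|_z^2}{4M}.$$
So $\|G(z)\|_z\le C\sqrt M$.

For any $z'$, write $D=D(z,z')$. By (4) and Lemma B.2(b),
$$|F(z')-F(z)|\le\min\{C_1,\ C\sqrt MD+2MD^2\}\le C\sqrt MD.$$
Take $\widetilde G=\psi'(F)\,G$. The remainder in (4) for $\psi\circ F$ is at most $C_2MD^2+C_2|F(z')-F(z)|^2\le CMD^2$. Moreover,
$$\|\widetilde G(z')-\widetilde G(z)\|_z\le C_2MD+C_2|F(z')-F(z)|\,\|G(z)\|_z\le CMD.\qquad∎$$

**Lemma B.4 (Smoothing).** *Under Assumption 3.1, for $K\ge K_0$ there is $g\in C^1[0,1]$ with $\|\varphi-g\|_\infty\le C\omega(K)$ that is $CK\omega(K)\log K$-smooth, with $G=g'$.*

*Proof.* By Lemma B.1, choose $g_0$ with $\|\varphi-g_0\|_\infty\le C\omega(K)$ and $|g_0''|\le A/w$, where $A=CK\omega(K)$. Let $g$ equal $g_0$ on $[1/K,1-1/K]$ and continue along the tangent lines outside. Then
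$$\|g-g_0\|_\infty\le\int_0^{1/K}\frac{As}{w(s)}\,ds\le\frac{2A}K.$$
The oscillation of $g'$ is at most $\int_{1/K}^{1-1/K}A/w\le2A\ln K$. The mean value theorem and (14) then give $\|g'\|_\infty\le CA\ln K$.

Fix $u\ne v$. Put $\tau=|v-u|$ and $\kappa=\min\{1,\tau/w(u)\}$, with $\kappa=1$ if $w(u)=0$. If $\tau\le w(u)/2$, then $w\ge w(u)/2$ between $u$ and $v$. Otherwise $\kappa\ge1/2$. In both cases,
$$|g'(s)-g'(u)|\le4A\kappa\ln K\qquad\text{for all $s$ between $u$ and $v$}.\tag{15}$$

Let $d=d(u,v)$. By Lemma B.2(b), $\tau\le3\sqrt{w(u)}\,d$ when $d^2\le w(u)$, and $\tau\le3d^2$ otherwise. Hence $w(u)\kappa^2\le\tau\kappa\le9d^2$. Combining this with (15) gives
$$|g(v)-g(u)-g'(u)(v-u)|\le36Ad^2\ln K,\qquad\sqrt{w(u)}\,|g'(v)-g'(u)|\le12Ad\ln K.$$
These are (4) and (5). ∎
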